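# LIMITS OF VARIABLE ACCURACY IN TRANSPOSE-FREE METHODS FOR NON-NORMAL EIGENCOMPUTATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study algorithms that compute an eigenpair of a complex matrix $A$, $\|A\|\le1$, from products with $A$ alone, and that choose the tolerance of each product. Let $\varepsilon$ be small and let $\eta=\varepsilon^{1-\Delta}$ satisfy $\varepsilon\log(1/\varepsilon)\le\eta\le1$. We prove that, on suitable non-normal matrices, every such algorithm, randomized or not, needs $c\Delta^3\varepsilon^{-2}$ products with tolerance below $\eta$ to find any pair with residual $\varepsilon$. This holds however many less accurate products are used, provided that the order of $A$ is large enough in terms of their number and of $\varepsilon$. The bound is sharp for fixed $\Delta$, since $O(\varepsilon^{-2})$ products at the constant tolerance $\varepsilon/6$ always suffice. We also construct matrices with a well separated, perfectly conditioned multiple eigenvalue for which, at fixed $\Delta<1$, an eigenvector requires order $\log(1/\varepsilon)$ accurate products. A bounded number suffices for normal matrices with the same spectrum. Both lower bounds follow from a Bernstein-type inequality in which the number of accurate products replaces the polynomial degree.

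## 1. Introduction.

Given a non-Hermitian matrix $A\in\mathbb C^{n\times n}$, we consider the problem of finding $\theta$ and $u$ such that

$$\|Au-\theta u\|\le\varepsilon,\qquad \|u\|=1. \tag{1.1}$$

The matrix is accessible only through inexact products. At step $k$ the algorithm selects a vector $q_k$ and a tolerance $\eta_k\ge 0$, and receives

$$Aq_k+f_k,\qquad \|f_k\|\le\eta_k\|q_k\|. \tag{1.2}$$

Products with $A^*$ are not available. Small tolerances are expensive, so one would like to request them rarely.

Bouras and Frayssé [2] observed that the Arnoldi method often converges while $\eta_k$ grows. Simoncini [16] explained this through the decay of the eigenvectors of the Hessenberg matrix. Once a Ritz pair is sufficiently converged and separated, $\eta_k$ may be inversely proportional to its residual norm, and the computed and true residuals remain close. The corresponding theory for linear systems is in [17, 19].

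When convergence is linear, this strategy reduces the number of highly accurate products by a constant factor. Iterative refinement [7] suggests that far more might be possible: a few accurate residuals, with all other work done at lower accuracy. The analysis in [16] assumes that the exact process converges, and it leaves open the effect of the errors on the rate. It therefore does not determine how many products have to be accurate.

We determine this number in the worst case, over all algorithms. Call a product *accurate* if $\eta_k<\eta=\varepsilon^{1-\Delta}$, and *coarse* otherwise. For $\Delta=1/100$, a coarse product may still carry 99 percent of the digits requested in (1.1). For fixed $\Delta$, small $\varepsilon$ and $\|A\|\le1$, we show that order $\varepsilon^{-2}$ accurate products are necessary, whatever the number of coarse ones, if $n$ is large enough. The same order is sufficient with no coarse products at all. In particular, if a product is charged by its number of digits, a constant tolerance is worst-case optimal up to a constant factor.

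The limitation is not confined to ill conditioned eigenvalues. Our second example has a multiple eigenvalue with an orthogonal spectral projector and with separation at least $1/2$. Every algorithm that computes an eigenvector needs, up to a constant depending on $\Delta$, as many accurate products as the Arnoldi method with fixed accuracy. Non-normality of the unwanted part of the matrix is responsible.

The known lower bounds closest to ours concern exact products. They were developed for Hermitian problems in [4] and for linear systems in [5, 14, 3]. The papers [5, 3] show that transpose-free methods fail when the spectrum surrounds the origin. Bounds for linear systems that, like (1.1), use backward error and avoid condition numbers are given in [6, 3]. For inexact products, noise conditions for particular Hermitian iterations are studied in [10, 1], and limitations for kernel matrices in [13]. Optimal costs for gradient oracles of tunable accuracy are obtained in [12]. In our setting the degree of the Krylov polynomial is not limited by the quantity being counted, because coarse products raise the degree at no charge.

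The main point is to find a substitute for the degree. A nilpotent block of order about $\log(1/\eta)$ has a disc of radius comparable to its norm as its $\eta$-pseudospectrum [18]. We choose the errors so that they excite such a block. We then prove that a polynomial produced with $N$ accurate products is bounded inside this disc by $e^{O(N)}$ times a weighted norm of its coefficients, whatever its degree. Coarse products therefore cannot single out eigenvalues that the disc covers, or that a ring of such discs encloses.

This inequality is proved in section 2. Section 3 shows that it applies to arbitrary algorithms. The general lower bound is in section 4, with the matching constant tolerance strategy in section 4.1. Section 5 treats the well separated eigenvalue, and section 6 discusses the scope of the results.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $e_i$ is the $i$th coordinate vector. The letters $c,C$ denote positive absolute constants. All arithmetic other than (1.2) is exact.

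## 2. Bounds for polynomials generated by inexact products.

### 2.1. Notation.

Fix an integer $T\ge1$. Let $\mathcal P$ be the space of polynomials $p(z)$ of degree at most $T+1$ with values in $\mathbb C^{2T+1}$, and write $p^{(i)}$ for the components of $p$. Take finitely many square matrices $B_\nu$ of orders $b_\nu$, and rational weights $\omega_\nu>0$ with $\sum_\nu\omega_\nu b_\nu=1$. Define

$$\|p\|_\omega^2=\sum_\nu\omega_\nu\sum_i\|p^{(i)}(B_\nu)\|_F^2. \tag{2.1}$$

We assume that the blocks together have at least $T+2$ distinct eigenvalues, so that (2.1) is a Hilbert norm. On constants it is the Euclidean norm.

The following recursion models $T$ products. Multiplication by $z$ represents $A$, the constants $e_1,e_3,\dots$ represent new starting vectors, and $e_2,e_4,\dots$ represent errors.

Set $\mathcal M_0=\{0\}$. At step $k=1,\dots,T$, an arbitrary $p_k\in\mathcal M_{k-1}+\operatorname{span}\{e_{2k-1}\}$ is selected, and the step is declared accurate or coarse. We maintain a linear isometry $U$ from $\operatorname{span}\{p_1,\dots,p_k\}$ into $\operatorname{span}\{e_2,e_4,\dots,e_{2k}\}$. If $p_k$ enlarges the former space, $U$ sends the new Gram–Schmidt vector to $e_{2k}$. Put

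$$\hat p_k=\begin{cases}zp_k,&\text{if the step is accurate},\\ zp_k+\frac\eta6Up_k,&\text{if it is coarse},\end{cases}\qquad \mathcal M_k=\mathcal M_{k-1}+\operatorname{span}\{e_{2k-1},\hat p_k\}. \tag{2.2}$$

If at most $N$ steps are accurate, we call $\mathcal M=\mathcal M_T+\operatorname{span}\{e_{2T+1}\}$ an *$(N,\eta)$-attainable space*. Its elements have degree at most $T$.

### 2.2. Growth of attainable polynomials.

For $\mu\in\mathbb C$, let $X_\mu p=(p(z)-p(\mu))/(z-\mu)$. We need only one property of (2.2).

**Lemma 2.1.** *Let $\mathcal M$ be $(N,\eta)$-attainable. There is a subspace $\mathcal N\subset\mathcal P$ of dimension at most $N$ such that, for all $p\in\mathcal M$ and $\mu\in\mathbb C$,*

$$X_\mu p\in\mathcal M,\qquad \|p(\mu)\|\ge\frac\eta6\operatorname{dist}_\omega(X_\mu p,\mathcal N).$$

*Proof.* Let $\mathcal N$ be spanned by the $p_k$ of the accurate steps. The space $\mathcal M$ is spanned by the odd coordinate vectors and the $\hat p_k$. Each $p_k$ is a combination of odd coordinate vectors and of $\hat p_1,\dots,\hat p_{k-1}$. By induction, replacing every $\hat p_k$ by $\hat p_k-\mu p_k$ leaves the span unchanged. Hence

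$$p=a+(z-\mu)(x+y)+\tfrac\eta6Ux,$$

where $a$ is a combination of odd coordinate vectors, $x$ is a combination of the coarse $p_k$, and $y\in\mathcal N$. Thus $X_\mu p=x+y\in\mathcal M$. Since $a\perp Ux$, we have $\|p(\mu)\|\ge\frac\eta6\|x\|_\omega$. ∎

We shall deduce that a multiple of $X_\mu$ is a contraction except in $N$ directions. The next lemma bounds the resolvent of such an operator independently of the dimension. Its proof uses the classical device of perturbation determinants [8].

**Lemma 2.2.** *Let $Z$ be a nilpotent operator on a finite-dimensional Hilbert space. Assume that $\|Z\|\le4$, and that $\|Zx\|\le\|x\|$ on a subspace of codimension at most $N$. Then, for $0<s<1$ and $|\zeta|\le1-s$,*

$$\|(I-\zeta Z)^{-1}\|\le s^{-1}90^{N/s}.$$

*Proof.* The claim is clear if the codimension is zero, so we may assume that it equals $N\ge1$. Let the columns of $V$ be an orthonormal basis of the orthogonal complement of the subspace, and put $Y=Z(I-VV^*)$. Then $\|Yx\|^2+\|V^*x\|^2\le\|x\|^2$. Consequently $\|Y\|\le1$ and

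$$\sum_{j\ge0}\|V^*Y^jx\|^2\le\|x\|^2. \tag{2.3}$$

For $|\zeta|<1$, set

$$S(\zeta)=(I-\zeta Y)^{-1},\qquad F(\zeta)=I_N-\zeta V^*S(\zeta)ZV.$$

Since $Z$ is nilpotent, $\det(I-\zeta Y)\det F(\zeta)=\det(I-\zeta Z)=1$. Therefore $\log|\det F|$ is harmonic in the unit disc and vanishes at the origin.

By Parseval's identity and (2.3), the mean of $\|F\|_F^2$ over any circle $|\zeta|=r<1$ is at most $N+\|ZV\|_F^2\le17N$. The arithmetic-geometric mean inequality gives

$$\log^+|\det F|\le\tfrac N2\log\bigl(1+\|F\|_F^2/N\bigr).$$

By concavity, the mean of the left side is at most $\frac N2\log18$. The negative part of $\log|\det F|$ has the same mean. At a point with $|\zeta|\le1-s$, the Poisson kernel is at most $(r+|\zeta|)/(r-|\zeta|)$, whose limit as $r\to1$ is at most $2/s$. Hence $|\det F(\zeta)|\ge18^{-N/s}$.

We also have $\|S\|\le1/s$, $\|F\|\le1+4/s$ and $\|F^{-1}\|\le\|F\|^{N-1}/|\det F|$. The Woodbury formula

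$$(I-\zeta Z)^{-1}=S+\zeta SZVF^{-1}V^*S$$

now gives the bound $s^{-1}(1+4/s)^N18^{N/s}$. Finally, $1+4/s\le5^{1/s}$ by Bernoulli's inequality. ∎

For an integer $d\ge1$ and $p=\sum_ja_j(z-\mu)^j$, define

$$[p]_\mu^2=\sum_j\min\{1,16^{d-j}\}\,\|a_j\|^2.$$

**Proposition 2.3.** *Assume that $\|p\|_\omega\ge\Gamma[p]_\mu$ for all $p\in\mathcal P$. Let $0<R\le1$ satisfy $R^d\le\eta\Gamma/6$, and let $0<s<1$. Then every $p$ in an $(N,\eta)$-attainable space satisfies*

$$\|p(z)\|\le s^{-1}90^{N/s}\,[p]_\mu\qquad\text{for }|z-\mu|\le(1-s)R. \tag{2.4}$$

*Proof.* Give the attainable space $\mathcal M$ the norm $|p|^2=\sum_j\beta_j\|a_j\|^2$, where

$$\beta_j=R^{2j}\quad(j\le d),\qquad \beta_j=R^{2d}16^{d-j}\quad(j\ge d).$$

Then $\|a_0\|\le|p|\le[p]_\mu$. By Lemma 2.1, $Z=RX_\mu$ maps $\mathcal M$ into itself. It is nilpotent, and it has norm at most 4 because $R^2\beta_j\le16\beta_{j+1}$. Moreover,

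$$|Zp|^2=\sum_{j=1}^d\beta_j\|a_j\|^2+R^{2d+2}\sum_{j\ge d}16^{d-j}\|a_{j+1}\|^2\le|p|^2-\|a_0\|^2+\frac{\eta^2}{36}\|X_\mu p\|_\omega^2.$$

If $X_\mu p$ is orthogonal to $\mathcal N$ in the inner product of (2.1), Lemma 2.1 gives $|Zp|\le|p|$. This condition defines a subspace of codimension at most $N$, so Lemma 2.2 applies. The value at $\mu$ of the polynomial $(I-\zeta Z)^{-1}p$ is $\sum_j(\zeta R)^ja_j=p(\mu+\zeta R)$, and (2.4) follows. ∎

The degree $T$ does not occur in (2.4). By Cauchy's estimate, the coefficients of $p$ obey a geometric bound whose prefactor depends only on the accurate steps.

The hypothesis of Proposition 2.3 will come from the following block. Let $J$ have order $2d+1$ and be zero except on its subdiagonal, which consists of $d$ entries $1$ followed by $d$ entries $1/4$. Its powers are orthogonal in the Frobenius inner product, and $\|J^j\|=\min\{1,4^{d-j}\}$ for $j\le2d$. Since $4^{-j}\ge16^{d-j}$ for $j\ge2d$,

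$$\frac{\|J^j\|_F^2}{2d+1}+4^{-j}\ge\frac{\min\{1,16^{d-j}\}}{2d+1}\qquad(j\ge0). \tag{2.5}$$

For $0\le k\le 2d$, put $\xi_k=2^{\min\{k,2d-k\}}$. The nonzero entries of $(2J)^j$ are the ratios $\xi_{i+j}/\xi_i$. Therefore

$$\sum_j4^j\|J^j\|_F^2\le\Bigl(\sum_k\xi_k^2\Bigr)\Bigl(\sum_i\xi_i^{-2}\Bigr)\le\frac53\,4^d\cdot\frac83\le5\cdot4^d. \tag{2.6}$$

## 3. Arbitrary inexact algorithms.

A *$(T,N,\eta)$-algorithm* makes at most $T$ requests (1.2), of which at most $N$ have $\eta_k<\eta$. It returns a number $\theta$ and a unit vector $u$. Its choices may be any measurable functions of the earlier answers and of a random seed. By adding coarse requests, we may assume that it makes exactly $T$. An *error rule* selects $f_k$, subject to (1.2), from the requests made so far.

Such an algorithm need not stay in a Krylov subspace. The next result nevertheless reduces it to (2.2). The use of a random rotation to turn new directions into Gaussian vectors follows the simulation arguments for exact products in [4, 5, 14]. We include a parameter $\tau$, the smallest tolerance that may be requested; $\tau=0$ permits exact products. Put $b=\sum_\nu b_\nu$.

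**Proposition 3.1.** *Let $0<\eta\le1$ and $0\le\tau\le\eta$. If $\tau>0$, assume that $\|B_\nu\|\le1$ for all $\nu$ and that $\|p(0)\|\le\|p\|_\omega$ on $\mathcal P$. There is a matrix $D=\bigoplus_\nu B_\nu\otimes I_{n_\nu}$ with the following property.*

*For every $(T,N,\eta)$-algorithm whose tolerances are at least $\tau$, there are a matrix $A$ unitarily similar to $D$ and an error rule such that, with probability at least $9/10$, the output vector satisfies*

$$\|Au-\theta u\|\ge\frac{\|(z-\theta)p\|_\omega}{3\|p\|_\omega}-\frac\tau2\qquad\text{for all }\theta\in\mathbb C, \tag{3.1}$$

*with some $p\ne0$ in an $(N,\eta)$-attainable space.*

*If $\tau>0$, the order $n$ of $D$ is at most $CTb^2/\tau^2$. If $\tau=0$, then $n_\nu=\omega_\nu n$, and $n$ is at most $CTb$ times the least common denominator of the weights.*

*Proof.* We first embed $\mathcal P$ in $\mathbb C^n$. Let $L=\lceil C_0Tb\rceil$, with $C_0$ a large absolute constant. If $\tau=0$, let $M$ be $L$ times the least common denominator of the weights. Otherwise let $M=\lceil32bL/\tau^2\rceil$. Set

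$$n_\nu=\max\{\lceil\omega_\nu M\rceil,L\},\qquad W=\bigoplus_\nu\sqrt{\omega_\nu M/n_\nu}\;I_{b_\nu n_\nu}.$$

The claims about $n$ follow, and $W=I$ when $\tau=0$.

Let $G=[g_1,\dots,g_{2T+1}]$ have $n$ rows and independent centered complex Gaussian entries of variance $1/M$. Define

$$\Phi p=\sum_ip^{(i)}(D)Wg_i,\qquad \Psi p=\Phi p+(I-W)G\,p(0).$$

In particular, $\Psi e_i=g_i$. Regard block $\nu$ of each $g_i$ as a $b_\nu\times n_\nu$ matrix, and stack these into a matrix $G_\nu$ with $(2T+1)b_\nu$ rows.

An $r\times r'$ standard Gaussian matrix with $r'\ge Cr$ has all its singular values in $[\frac34\sqrt{r'},\frac54\sqrt{r'}]$, except with probability $2e^{-cr'}$. See [20, Theorem 4.6.1], whose proof also applies to complex entries. Thus, on an event $\mathcal G$ of probability at least $9/10$, the singular values of every $\sqrt{M/n_\nu}\,G_\nu$ lie in $[\frac34,\frac54]$.

Block $\nu$ of $\Phi p$ equals

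$$\sqrt{\omega_\nu M/n_\nu}\,\bigl[p^{(1)}(B_\nu),\dots,p^{(2T+1)}(B_\nu)\bigr]G_\nu.$$

On $\mathcal G$ we therefore have $\frac34\|p\|_\omega\le\|\Phi p\|\le\frac54\|p\|_\omega$. If $\tau>0$, we also have

$$\|(I-W)G\|^2\le\frac2M\sum_\nu b_\nu\bigl(\sqrt{n_\nu}-\sqrt{\omega_\nu M}\bigr)^2\le\frac{2bL}M\le\frac{\tau^2}{16}.$$

In both cases, on $\mathcal G$,

$$\tfrac12\|p\|_\omega\le\|\Psi p\|\le\tfrac32\|p\|_\omega,\qquad \|D\Psi p-\Psi(zp)\|\le\tfrac\tau4\|p\|_\omega. \tag{3.2}$$

The first statement holds on all of $\mathcal P$, and the second for $\deg p\le T$.

Now take $A=QDQ^*$ with $Q$ Haar distributed. We generate $G$ during the run, in such a way that the run follows (2.2). Before step $k$, let $\mathcal S=\Psi\mathcal M_{k-1}$, which involves only $g_1,\dots,g_{2k-2}$. The history consists of the seed, these vectors, the earlier requests and answers, and the restriction of $Q$ to $\mathcal S$. We maintain the property that, given the history, $Q$ is uniform among the unitary matrices with this restriction.

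Choose a unit vector $y\perp Q\mathcal S$ such that $q_k\in Q\mathcal S+\operatorname{span}\{y\}$, as a function of $q_k$ and $Q\mathcal S$. Given the history, $Q^*y$ is uniform on the unit sphere of $\mathcal S^\perp$. Draw an independent Gaussian vector $g'$ with covariance $I/M$, let $P$ be the orthogonal projector onto $\mathcal S$, and put

$$g_{2k-1}=Pg'+\|(I-P)g'\|\,Q^*y.$$

This vector has the required Gaussian distribution and is independent of the history. It reveals $Q^*y$ and nothing else about $Q$. Furthermore, $q_k=Q\Psi p_k$ for some $p_k\in\mathcal M_{k-1}+\operatorname{span}\{e_{2k-1}\}$; take the one of least norm.

Draw $g_{2k}$ independently and answer $Q\Psi\hat p_k$, treating the step as accurate when $\eta_k<\eta$. The answer reveals only the image under $Q$ of an already determined vector, so the stated property is preserved. Finally, treat the output $u$ as one more request. This defines $g_{2T+1}$ and gives $u=Q\Psi p$ with $p\in\mathcal M$.

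The resulting $G$ has independent Gaussian columns. On $\mathcal G$, (3.2) bounds the error of an accurate answer by $\frac\tau2\|q_k\|$. It bounds the error of a coarse answer by

$$\bigl(\tfrac\tau4+\tfrac32\cdot\tfrac\eta6\bigr)\|p_k\|_\omega\le\eta\|q_k\|.$$

Thus (1.2) holds at every step on $\mathcal G$. To obtain a rule that always obeys (1.2), switch to exact answers at the first violation. This changes nothing on $\mathcal G$.

On $\mathcal G$ we have $\frac23\le\|p\|_\omega\le2$ and

$$\|Au-\theta u\|\ge\tfrac12\|(z-\theta)p\|_\omega-\tfrac\tau4\|p\|_\omega,$$

which gives (3.1). By averaging, $Q$ and the auxiliary Gaussian vectors can be fixed so that the probability over the seed remains at least $9/10$. ∎

## 4. The number of accurate products for a general matrix.

We can now prove the main result. The algorithm is free to approximate any eigenvalue.

**Theorem 4.1.** *There are absolute constants $c,C,\varepsilon_0>0$ such that the following holds. Let*

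$$0<\varepsilon\le\varepsilon_0,\qquad \varepsilon\log(1/\varepsilon)\le\eta=\varepsilon^{1-\Delta}\le1,\qquad 0\le\tau\le\varepsilon,\qquad T\ge1.$$

*There is a matrix $D$ with $\|D\|\le1$ and the following property. Consider any $(T,N,\eta)$-algorithm whose tolerances are at least $\tau$ and for which*

$$N\le c\,\Delta^3\varepsilon^{-2}.$$

*For some $A$ unitarily similar to $D$ and some error rule, its output satisfies $\|Au-\theta u\|>\varepsilon$ with probability at least $9/10$. If $\tau>0$, the order of $D$ is at most $CT^3\varepsilon^{-4}\tau^{-2}$.*

*Proof.* Let $d$ be the largest integer with $2^{-d}\ge100\varepsilon$, and set

$$\sigma=\frac\Delta{20},\qquad h=\Bigl\lfloor\frac{\sigma}{4000\,\varepsilon^2}\Bigr\rfloor,\qquad \ell=\lceil\sigma h\rceil.$$

For small $\varepsilon_0$ we have $\Delta\ge1/\log(1/\varepsilon)$. Hence $\sigma h\ge1/\varepsilon$ and $\ell\le2\sigma h$.

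One block is $J$, with weight $1/(4d+2)$. The others are the scalars

$$\tfrac12e^{i/(2h)}\zeta,\qquad i=0,1,\dots,\ell,\quad \zeta^{T+2}=1,$$

with weights $\binom\ell i2^{-\ell}/(2T+4)$. Their moduli lie between $1/2$ and $e^\sigma/2<1$. For $p=\sum_ja_jz^j\in\mathcal P$, we obtain

$$2\|p\|_\omega^2=\sum_j\Bigl(\gamma_j+\frac{\|J^j\|_F^2}{2d+1}\Bigr)\|a_j\|^2,\qquad \gamma_j=4^{-j}\Bigl(\frac{1+e^{j/h}}2\Bigr)^{\ell}, \tag{4.1}$$

and $4^{-j}\le\gamma_j\le(e^\sigma/2)^{2j}$.

In particular $\|p(0)\|\le\|p\|_\omega$. Proposition 3.1 therefore applies, and $b\le CT\varepsilon^{-2}$ gives the bound on the order. Since $\frac53\varepsilon-\frac\tau2>\varepsilon$, it remains to prove that

$$\|(z-\theta)p\|_\omega\ge5\varepsilon\|p\|_\omega \tag{4.2}$$

for every attainable $p$ and every $\theta$. Put $x_j=\gamma_j^{1/2}a_j$. We estimate separately the $x_j$ with $j>h$, those with $j\le h$, and the contribution of $J$.

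*Coefficients of high degree.* By (2.5), $\|\cdot\|_\omega\ge\Gamma[\,\cdot\,]_0$ with $\Gamma=(4d+2)^{-1/2}$. Take $R=e^{3\sigma}/2<1$. Since $2^{-d}<200\varepsilon$ and $d\le\log_2(1/\varepsilon)$,

$$R^d\le200\,\varepsilon\,(\eta/\varepsilon)^{1/4}\le200\,\eta\,\bigl(\log(1/\varepsilon)\bigr)^{-3/4}\le\eta\Gamma/6$$

for small $\varepsilon_0$. Apply Proposition 2.3 with $s=1-e^{-\sigma}\ge\sigma/2$, on the circle of radius $\rho=e^{2\sigma}/2$. Parseval's identity gives

$$\Bigl(\sum_{j>h}\|x_j\|^2\Bigr)^{1/2}\le e^{-\sigma h}\max_{|z|=\rho}\|p(z)\|\le\frac2{\sigma\Gamma}\,e^{-\sigma h+9N/\sigma}\|p\|_\omega.$$

Choose $c$ so that $N\le\sigma^2h/18$. The exponential is then at most $e^{-1/(2\varepsilon)}$, while $2/(\sigma\Gamma)=O(\log^{3/2}(1/\varepsilon))$. Hence

$$\sum_{j>h}\|x_j\|^2\le\|p\|_\omega^2. \tag{4.3}$$

*Coefficients of low degree.* Put $w_j=(\gamma_{j+1}/\gamma_j)^{1/2}$ for $j\ge0$, and set $w_{-1}=0$, $x_{-1}=0$. The function $t\mapsto\log(1+e^{t/h})$ is increasing and convex. Its second derivative is at least $1/(10h^2)$ on $[0,2h]$. It follows that $\frac12\le w_0\le w_1\le\cdots$ and

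$$w_j^2-w_{j-1}^2\ge\frac{\ell}{40h^2}\ge100\varepsilon^2\qquad(0\le j\le h).$$

Define

$$\alpha_j=\|w_{j-1}x_{j-1}-\theta x_j\|,\qquad \alpha_j'=\|w_jx_{j+1}-\bar\theta x_j\|,\qquad r^2=\sum_{j\ge0}\alpha_j^2.$$

By (4.1), $r^2\le2\|(z-\theta)p\|_\omega^2$. Expanding the squares gives the usual commutator identity for a hyponormal weighted shift (cf. [9]),

$$r^2=\sum_{j\ge0}(\alpha_j')^2+\sum_{j\ge0}(w_j^2-w_{j-1}^2)\|x_j\|^2. \tag{4.4}$$

All terms are nonnegative, so

$$\sum_{j\le h}\|x_j\|^2\le\frac{r^2}{100\varepsilon^2}. \tag{4.5}$$

*The nilpotent block.* If $|\theta|\ge w_j$, then $w_j\|x_{j+1}\|\le w_j\|x_j\|+\alpha_{j+1}$. If $|\theta|\le w_j$, the same inequality holds with $\alpha_j'$ in place of $\alpha_{j+1}$. In either case,

$$\|x_{j+1}\|\le\|x_j\|+2(\alpha_{j+1}+\alpha_j').$$

By (4.4), $\|x_0\|\le2r$ and $\sum_j(\alpha_j')^2\le r^2$. Hence $\|x_j\|\le(2+4\sqrt j)r$, and

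$$\|a_j\|^2\le4^j\|x_j\|^2\le20(j+1)4^jr^2.$$

Using $J^{2d+1}=0$ and (2.6), we get

$$\sum_j\frac{\|J^j\|_F^2}{2d+1}\|a_j\|^2\le100\cdot4^dr^2\le\frac{r^2}{100\varepsilon^2}. \tag{4.6}$$

Substituting (4.3), (4.5) and (4.6) into (4.1) yields $r^2\ge50\varepsilon^2\|p\|_\omega^2$. This proves (4.2). ∎

**Remark 4.2.** The two parts of $D$ have different roles. The normal part has no approximate eigenvectors of low polynomial degree. The block $J$ is sensitive enough that its $\eta$-pseudospectrum covers the normal spectrum, which excludes high degrees. By (4.6), it is not sensitive enough to supply a pair with residual $\varepsilon$ itself. The gap between $\varepsilon$ and $\eta$ allows both requirements to be met.

### 4.1. A matching strategy with constant tolerance.

To see that Theorem 4.1 has the right order, we need an upper bound that is valid for arbitrary errors of size comparable to $\varepsilon$.

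**Proposition 4.3.** *Let $\|A\|\le1$, $0<\varepsilon\le1$ and $m=\lceil16/\varepsilon^2\rceil$. For every error rule, a deterministic algorithm achieves (1.1) with at most $2m+1$ products of tolerance $\varepsilon/6$.*

*Proof.* Starting from any unit vector $y_0$, perform $m$ power steps

$$Ay_k+f_k=w_{k+1}y_{k+1},\qquad \|y_{k+1}\|=1,\quad 0\le w_{k+1}\le7/6.$$

If $w_{k+1}=0$, return $(0,y_k)$. Otherwise, for $t>0$, consider the probability distribution $\pi_k\propto t^k/(w_1\cdots w_k)^2$ on $\{0,\dots,m\}$. Its mean $\mu(t)$ and variance $v(t)$ satisfy $v=t\mu'$. We have $\mu(0+)=0$. Also $\mu(2)\ge m/2$, because $\pi_k$ increases with $k$ when $t=2$. We can therefore choose $t$ with $v/t\ge m/4$.

Put $\chi_k=\sum_{j\le k}(\mu-j)\pi_j$ and $a_k=\chi_k/\sqrt{\pi_k}$. Then $a_m=0$ and $\sum_k\chi_k=v$, so $\|a\|\ge v$ by the Cauchy–Schwarz inequality. With $w_0a_{-1}=0$,

$$w_ka_{k-1}-\sqrt t\,a_k=\sqrt{t\pi_k}\,(k-\mu),\qquad 0\le k\le m.$$

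The sum of the squares of these numbers is $tv\le4\|a\|^2/m$.

For $\zeta^{m+1}=1$, let $u_\zeta=\sum_{k<m}a_k\zeta^{-k}y_k$. Then

$$(A-\sqrt t\,\zeta I)u_\zeta=\sum_{k=0}^m\zeta^{1-k}(w_ka_{k-1}-\sqrt t\,a_k)y_k-\sum_{k<m}\zeta^{-k}a_kf_k.$$

By Parseval's identity, the root mean square over $\zeta$ of the norm of this vector is at most $(2/\sqrt m+\varepsilon/6)\|a\|$. The root mean square of $\|u_\zeta\|$ is $\|a\|$. Hence some nonzero $u_\zeta$ has relative residual at most $2\varepsilon/3$.

Estimate each of the relative residuals with one further product, and return the normalized pair with the smallest estimate. Each estimate is correct to within $\varepsilon/6$, so (1.1) holds. ∎

Suppose now that each product has a price depending on its tolerance. Let $\operatorname{cost}(\varepsilon)$ be the infimum of the budgets with which (1.1) can be achieved with probability at least $1/2$, for every order $n$, every $\|A\|\le1$ and every error rule.

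**Corollary 4.4.** *Let $\varepsilon\le\varepsilon_0$. If tolerance $t$ has price $1+\log^+(1/t)$, then*

$$\operatorname{cost}(\varepsilon)=\Theta\bigl(\varepsilon^{-2}\log(1/\varepsilon)\bigr).$$

*If it has price $\max\{1,t^{-\alpha}\}$ with $\alpha>0$, then*

$$\frac{c\,\varepsilon^{-2-\alpha}}{\log^{3+\alpha}(1/\varepsilon)}\le\operatorname{cost}(\varepsilon)\le C\,6^\alpha\varepsilon^{-2-\alpha}.$$

*Proof.* Proposition 4.3 gives the upper bounds. Every price is at least one, so a finite budget bounds $T$. Apply Theorem 4.1 with $\tau=0$, taking $\eta=\sqrt\varepsilon$ in the first case and $\eta=\varepsilon\log(1/\varepsilon)$ in the second. ∎

The first price models an inner solver that converges linearly. For that price, no adaptive choice of tolerances improves the worst-case order attained by a constant one.

## 5. A well separated eigenvalue.

The criterion in [16] is governed by the separation of the wanted eigenvalue from the rest of the projected problem. One might therefore hope that good separation in $A$ permits much larger savings than Theorem 4.1 allows. In the next result the wanted eigenvalue is zero and is known to the algorithm. Its spectral projector $P$ is orthogonal, and its separation $\sigma_{\min}(D_1)$ is at least $1/2$.

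**Theorem 5.1.** *Fix $0<\Delta<1$. Let $\varepsilon$ be sufficiently small in terms of $\Delta$, let $\eta=\varepsilon^{1-\Delta}$, and let $T\ge1$. There is a matrix $D=0\oplus D_1$, whose two blocks have the same order, polynomial in $T$ and $\log(1/\varepsilon)$, such that $\|D_1\|\le5/2$, $\|D_1^{-1}\|\le2$, and the following statements hold.*

*(i) Let $A$ be unitarily similar to $D$, and let the unit starting vector $v$ satisfy $\|Pv\|\ge1/2$. For a suitable $m=O_\Delta(\log(1/\varepsilon))$, a unit vector $u$ with $\|Au\|\le\varepsilon$ can be computed from $m$ inexact Arnoldi steps of tolerance $\varepsilon/m$.*

*(ii) For every $(T,N,\eta)$-algorithm with $N\le\frac\Delta{400}\log(1/\varepsilon)$, there are a matrix $A$ unitarily similar to $D$ and an error rule such that $\|Au\|>\varepsilon$ with probability at least $9/10$.*

*(iii) If instead $A$ is normal with the same eigenvalues as $D$, and $v$ is as in (i), then $\lfloor1/(1-\Delta)\rfloor+1$ exact products and $O_\Delta(\log(1/\varepsilon))$ products of tolerance $\eta$ suffice.*

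*Proof.* Let $\mu_1,\dots,\mu_6$ be $3/2$ times the sixth roots of unity. Set

$$\sigma=\frac\Delta{20},\qquad d=\Bigl\lceil\frac{(1-\Delta/2)\log(1/\varepsilon)}{\log(4/3)}\Bigr\rceil,\qquad R_\pm=\tfrac34e^{\pm\sigma}.$$

Since $e^{\sigma d}\le C\varepsilon^{-\Delta/5}$,

$$R_+^d\le C\varepsilon^{1-7\Delta/10},\qquad R_-^{-d}\le C\varepsilon^{-1+3\Delta/10}. \tag{5.1}$$

Take the scalar block $0$ with weight $1/2$. For each $k$, take $\mu_kI+J$ with weight $1/(24(2d+1))$, and the scalars $\mu_k+\zeta/2$, $\zeta^{T+2}=1$, each with weight $1/(24(T+2))$. Let $D$ be given by Proposition 3.1 with $\tau=0$. The singular values of the nonzero blocks lie in $[1/2,5/2]$, so $D$ has the stated form.

We begin with (ii). Write $\|p\|_\omega^2=\frac12\|p(0)\|^2+\|p\|_1^2$, where the last term comes from the nonzero blocks. By (2.5),

$$\|p\|_1\ge\Gamma[p]_{\mu_k}\quad(k=1,\dots,6),\qquad \Gamma=\bigl(24(2d+1)\bigr)^{-1/2}.$$

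By (5.1), $R_+^d\le\eta\Gamma/6$ for small $\varepsilon$. Apply Proposition 2.3 with $R=R_+$ and $s=1-e^{-\sigma}\ge\Delta/40$. It bounds an attainable $p$ on the six closed discs of radius $3/4$ centered at the $\mu_k$. These discs cover the boundary of the hexagon with vertices $\mu_k$. The maximum principle gives

$$\|p(0)\|\le(s\Gamma)^{-1}90^{N/s}\|p\|_1.$$

Since $\|zp\|_\omega\ge\frac12\|p\|_1$, inequality (3.1) with $\theta=0$ yields

$$\|Au\|\ge\frac{s\Gamma}9\,90^{-N/s}. \tag{5.2}$$

Under the hypothesis of (ii), $90^{-N/s}\ge\varepsilon^{1/2}$. The right side of (5.2) therefore exceeds $\varepsilon$ for small $\varepsilon$.

For (i) and (iii), we compare Cauchy integrals, as is done for perturbed GMRES in [15]. Implied constants may now depend on $\Delta$. Let $K$ be the union of the six disjoint closed discs of radius $R_-$ centered at the $\mu_k$. Runge's theorem, applied to $1/z$ on $K$, gives a polynomial $\phi$, depending only on $\Delta$, with $\phi(0)=1$ and $|\phi|\le1/2$ on $K$. Put

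$$\ell=\lceil3\log_2(1/\varepsilon)\rceil,\qquad m=\ell\deg\phi+1.$$

For $|z|\ge R_-$, the Neumann series gives $\|(zI-J)^{-1}\|\le CR_-^{-d}$. Hence, by (5.1), $\|(zI-A)^{-1}\|\le1/\varepsilon$ whenever $|z|\ge1/\ell$ and $z$ is not interior to $K$.

In case (i), the inexact Arnoldi process is the exact process for $\tilde A=A+E$, where $E=[f_1,\dots,f_m]V_m^*$ and $V_m$ is the computed orthonormal basis [16]. Thus $\|E\|\le\varepsilon/\sqrt m=o(\varepsilon)$. The spectrum of $\tilde A$ is enclosed by $\partial K$ and the circle $|z|=1/\ell$.

On $\partial K$, the resolvent of $\tilde A$ has norm at most $2/\varepsilon$, and $|\phi^\ell|\le\varepsilon^3$. On the small circle, $\phi^\ell=O(1)$, and the resolvents of $A$ and $\tilde A$ differ by $O(\ell^2\|E\|)$. The vector $y=\phi(\tilde A)^\ell v$, which lies in the computed subspace, therefore satisfies

$$y=Pv+O(\ell\|E\|+\varepsilon^2),\qquad \|\tilde Ay\|=O(\|E\|+\varepsilon^2)=o(\varepsilon).$$

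Let $u$ minimize $\|\tilde Au\|$ over the unit vectors of that subspace. This is the refined vector of [11] for the value zero, and it is computed from the Hessenberg matrix. Then $\|Au\|\le\|\tilde Au\|+\|E\|=o(\varepsilon)$. The same argument covers early termination, since the subspace is then invariant under $\tilde A$.

For (iii), put $\psi(z)=(1-\phi(z)^\ell)/z$ and start from $u=v$. Compute $Au$ exactly, and run $m$ Arnoldi steps of tolerance $\eta$ from this vector. They deliver $\psi(A+E)Au$ for some $E$ with $\|E\|\le\sqrt m\,\eta$.

Since $A$ is now normal, its resolvent is $O(1)$ on $\partial K$. The same contours give $\|\psi(A+E)-\psi(A)\|=O(\ell^2\|E\|)$. The corrected vector is therefore

$$u-\psi(A+E)Au=\phi(A)^\ell u+O(\ell^{5/2}\eta\|Au\|).$$

Each correction multiplies $\|Au\|$ by $O(\ell^{5/2}\eta)$ and changes $Pu$ by $o(1)$. After $\lfloor1/(1-\Delta)\rfloor+1$ corrections, the relative residual is $o(\varepsilon)$. ∎

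For $\Delta<1/2$, two accurate products thus suffice in the normal case. Order $\log(1/\varepsilon)$ are needed in the non-normal case, although the spectrum is the same and the wanted eigenspace is well conditioned in both.

**Remark 5.2.** Inequality (5.2) also bears on the question in [16, section 7] of whether the errors can change the rate of convergence. With $N=0$, it keeps $\|Au\|$ above $c\Delta/\sqrt{\log(1/\varepsilon)}$ after $T$ products of tolerance $\eta$, for every algorithm. Convergence can therefore be lost altogether through the sensitivity of the unwanted eigenvalues alone.

## 6. Further comments.

For transpose-free methods and general matrices, products that lack a fixed fraction of the required digits can reduce the worst-case number of accurate products only by a constant factor. This is compatible with the savings established in [16]. It shows that a guarantee of larger savings requires more information about $A$ than the conditioning of the wanted eigenvalue and eigenspace.

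The lower bounds have three restrictions. First, they are worst-case statements about complex matrices with eigenvalues of high multiplicity, and their constants have not been optimized. Second, the order of the matrix grows with the total number $T$ of products. It is polynomial in Theorem 5.1, and in Theorem 4.1 when $\tau>0$. When exact products are allowed in Theorem 4.1, our construction has order exponential in $\Delta^2\varepsilon^{-2}$. Third, Lemma 2.1 uses the absence of products with $A^*$, so the results do not cover the two-sided Lanczos method.

The exact dependence on $\Delta$ remains open. By Proposition 4.3, no product needs a tolerance below $\varepsilon/6$. By Theorem 4.1, at least $c\,\varepsilon^{-2}/\log^3(1/\varepsilon)$ products need a tolerance below $\varepsilon\log(1/\varepsilon)$ in the worst case. We have not determined the transition between these two levels.
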